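# The Smallest Semidefinite Descriptions of the Schur-Horn Orbitope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur-Horn orbitope of a symmetric matrix is the convex hull of all symmetric matrices with the same spectrum. It is the constraint set in convex relaxations for the planted subgraph problem and for other inverse problems on graphs. For an $n\times n$ matrix with $q$ distinct eigenvalues, its standard semidefinite description has size $nq$. We show that this is not optimal: there is always a description of size $nq^{1/2+o(1)}$, and the exponent $1/2$ cannot be lowered. In particular, every Schur-Horn orbitope with a simple spectrum has semidefinite extension complexity $n^{3/2+o(1)}$. The saving requires the spectrum to be fixed in advance. If the spectrum is also a variable, the extension complexity is $\Theta(n^2)$, so the classical formulation of Ben-Tal and Nemirovski is optimal up to a constant factor. Our construction applies Behrend's sphere argument twice, on either side of a Fourier transform. Our lower bounds come from differentiating a semidefinite factorization at a generic flag of subspaces.

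## 1 Introduction

Constraints on the spectrum of a matrix often serve as tractable substitutes for combinatorial constraints. The basic convex set of this kind is the *Schur-Horn orbitope* [18] of a real symmetric matrix $M\in\mathbb S^n$:
$$\mathcal{SH}(M)=\mathrm{conv}\{UMU' \mid U \text{ orthogonal}\}.$$
Candogan and Chandrasekaran [6] optimize over this set to find planted subgraphs, and it has since been used for graph edit distance [7] and inverse eigenvalue problems [8]. Having few distinct eigenvalues helps the method of [6] in two ways. It enlarges the normal cones of the orbitope, and it shortens the semidefinite program to be solved. In this paper we ask how the size of the *smallest* such program depends on the number of distinct eigenvalues.

Formally, a *semidefinite lift* of a convex set $\mathcal C$ is a representation $\mathcal C=\{\pi(z)\mid L(z)\succeq0\}$, where $\pi$ and $L$ are affine maps and $L(z)$ is symmetric and block diagonal, with blocks of orders $m_1,\dots,m_t$. The *size* of the lift is $m=m_1+\dots+m_t$. The *semidefinite extension complexity* $\mathrm{sxc}(\mathcal C)$ is the smallest size of a lift.

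Suppose $M$ has distinct eigenvalues $\lambda_1>\dots>\lambda_q$ with multiplicities $n_1,\dots,n_q$, where $q\ge2$. The description used in [6], adapted from Ding and Wolkowicz [9], is
$$\mathcal{SH}(M)=\Big\{\sum_{i=1}^q\lambda_iY_i \;\Big|\; Y_i\succeq0,\ \sum_iY_i=I_n,\ \mathrm{trace}(Y_i)=n_i\Big\},\tag{1}$$
and it has size $nq$. Ben-Tal and Nemirovski [3] represent the sum of the $r$ largest eigenvalues with size $2n+1$. This gives a lift of size at most $2n^2-2$ of the entire *majorization cone*
$$\mathcal M_n=\{(X,\mu)\in\mathbb S^n\times\mathbb R^n\mid \mu_1\ge\dots\ge\mu_n,\ X\in\mathcal{SH}(\mathrm{diag}(\mu))\},$$
which Sanyal and Saunderson [17] use to describe general spectral convex sets. For vectors in place of matrices one can do much better, as the sorting network formulation of Goemans [12] has size $O(n\log n)$.

To our knowledge, these are the best orders of magnitude previously available, and no superlinear lower bound was known. The general lower bounds based on dimension or on chains of faces [10, 13], on algebraic degree [11], and on the dimension of the set of extreme points [15] give at most $O(n)$ for $\mathcal{SH}(M)$.

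### 1.1 Our Contributions

Let $r_j=n_1+\dots+n_j$. Theorems 1 and 2 show that for every $M$,
$$\Big(\frac12\sum_{j=1}^{q-1}r_j(n-r_j)\Big)^{1/2}\ \le\ \mathrm{sxc}(\mathcal{SH}(M))\ \le\ n\sqrt q\;e^{O(\sqrt{\log q})}.\tag{2}$$
If the multiplicities are as equal as possible, the left-hand side is at least $n\sqrt q/8$. Thus, for all $2\le q\le n$, the largest extension complexity among spectra with $q$ distinct values is $nq^{1/2+o(1)}$. For *every* simple spectrum it is $n^{3/2+o(1)}$.

Our lift consists of a single large block, and large blocks are unavoidable. The lower bound in (2) holds for $(\sum_lm_l^2)^{1/2}$. For balanced multiplicities, the description (1) is therefore optimal up to a constant in its total number of matrix entries, even though it is not optimal in size.

**Variable spectra.** Theorem 3 shows that $\mathrm{sxc}(\mathcal M_n)\ge(n^2-1)/40$. Hence Goemans' formulation has no matrix analogue, and $\mathcal M_n$ is harder to describe than each of its sections $\mu=\text{const}$ by a factor of at least $n^{1/2-o(1)}$. This theorem uses a rank inequality for four-way tensors that was conjectured in quantum information theory [5] and proved in [20]. The bounds (2) do not depend on it.

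### 1.2 Paper Outline

Section 2 relates lifts to factorizations of the majorization inequalities. Section 3 proves the bounds (2), and Section 4 treats the majorization cone. Section 5 lists the questions that remain open.

**Notation.** We write $A'$ for the transpose, $A^*$ for the conjugate transpose, $\mathrm{col}(A)$ for the column space and $\|A\|_2$ for the operator norm, and we set $\langle A,B\rangle=\mathrm{trace}(A'B)$. The matrices $X_+$ and $|X|$ are the positive part and absolute value of $X\in\mathbb S^n$. The orthogonal projection onto a subspace $Y$ is $\mathcal P_Y$. The manifold of orthogonal projections of rank $r$ in $\mathbb S^n$ is $\mathrm{Gr}_r$. Its tangent space at $P$ is
$$T_P=\mathrm{span}\{uv'+vu'\mid u\in\mathrm{col}(P),\ v\in\ker P\},$$
which has dimension $r(n-r)$. The orbit $\{UMU'\}$ is denoted $\mathcal X$. For $X\in\mathcal X$, the projection onto the sum of the eigenspaces of $\lambda_1,\dots,\lambda_j$ is $Q_j(X)\in\mathrm{Gr}_{r_j}$. The derivative of a map $A$ at $X$ in the direction $Z$ is $dA_X[Z]$. All implied constants are absolute.

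## 2 Factorizations of the Majorization Inequalities

### 2.1 Lifts and Factorizations

We use the factorization theorem of Gouveia, Parrilo and Thomas in the following form.

**Lemma 1** [13]. *Let $\mathcal C$ be a convex set, let $\mathcal Z\subset\mathcal C$, and let $\mathcal F$ be a family of affine functions that are nonnegative on $\mathcal C$.*

1. *Suppose $\mathcal C=\mathrm{conv}(\mathcal Z)$ is cut out of an affine space by the inequalities $f\ge0$, $f\in\mathcal F$. If there are positive semidefinite matrices $A(x),B(f)\in\mathbb S^m$ with $f(x)=\langle A(x),B(f)\rangle$ for all $x\in\mathcal Z$ and $f\in\mathcal F$, then $\mathrm{sxc}(\mathcal C)\le m$.*
2. *Suppose $\mathcal Z$ and $\mathcal F$ are semialgebraic and each $f\in\mathcal F$ has minimum zero on $\mathcal C$. Then every lift of $\mathcal C$ yields such a factorization, in which $A$ and $B$ are semialgebraic maps with the block structure of the lift.*

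*Proof.* For the first part, consider the pairs $(x,A)$ with $x$ in the affine space, $A\succeq0$, and $f(x)=\langle A,B(f)\rangle$ for all $f$. Apart from $A\succeq0$ these conditions are affine. The projection of this set to $x$ is convex, contains $\mathcal Z$, and lies in $\mathcal C$.

For the second part, restrict $z$ to the affine hull of the feasible set, and compress each block to its column space at a relative interior point. The lift is then strictly feasible. By strong duality, each $f$ has a block diagonal $B(f)\succeq0$ with $f(\pi(z))=\langle L(z),B(f)\rangle$ for all $z$. Set $A(x)=L(z)$ for a feasible $z$ with $\pi(z)=x$, and pad the blocks with zeros to their original orders. Both selections are made from semialgebraic families of nonempty sets, so they can be made semialgebraically. ∎

The next lemma writes the slack in a majorization inequality as a weighted squared distance between two projections.

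**Lemma 2.** *For $1\le j\le q$ and an orthogonal projection $P$, let*
$$f_{j,P}(X)=\mathrm{trace}(M-\lambda_jI)_+-\langle X-\lambda_jI,P\rangle .$$
*For $X\in\mathcal X$ we have*
$$f_{j,P}(X)=\mathrm{trace}\big((Q_j(X)-P)\,|X-\lambda_jI|\,(Q_j(X)-P)\big).\tag{3}$$
*Moreover, $\mathcal{SH}(M)$ is cut out by the inequalities $f_{j,P}\ge0$ and the equation $\mathrm{trace}(X)=\mathrm{trace}(M)$.*

*Proof.* The matrices $Q=Q_j(X)$ and $S=|X-\lambda_jI|$ commute, with $SQ=(X-\lambda_jI)_+$ and $2SQ-S=X-\lambda_jI$. The right-hand side of (3) equals $\mathrm{trace}(SQ)-\langle2SQ-S,P\rangle$. This proves (3), and hence the inequalities are valid.

If $P$ has rank $r$ and $r_{j-1}<r\le r_j$, where $r_0=0$, then $f_{j,P}(X)\ge0$ says that $\langle X,P\rangle$ is at most the sum of the $r$ largest eigenvalues of $M$. These are the majorization inequalities, which together with the trace equation describe $\mathcal{SH}(M)$ [18]. ∎

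### 2.2 Differentiating a Factorization

A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open subset [4]. We call the points of this subset *generic*. The statement also applies to maps whose values are subspaces, identified with their orthogonal projections. Near a generic point, such subspaces have constant dimension and admit smooth bases. Passing to a generic point of a lift is also a step in Scheiderer's work [19] on sets that have no lift.

**Lemma 3.** *Let $B$ be a smooth map from a neighborhood of $P$ in $\mathrm{Gr}_r$ to the positive semidefinite matrices in $\mathbb S^m$, and let $Y=\mathrm{col}(B(P))$. Let $A$ be a smooth map from a submanifold of $\mathbb S^n$ to $\mathbb S^m$ such that $\langle A(X),B(\tilde P)\rangle+\langle X,\tilde P\rangle$ is constant. Then there is a linear map $\Lambda:\mathbb R^{m\times m}\to T_P$, independent of $X$, such that*
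$$\Lambda\big(dA_X[Z]\,\mathcal P_Y\big)=Z$$
*for every $X$ and every $Z\in T_P$ that is tangent to the submanifold at $X$.*

*Proof.* Let $W\in T_P$. For $y\perp Y$, the function $y'B(\cdot)y$ attains its minimum at $P$, so $y'\,dB_P[W]\,y=0$. It follows that
$$dB_P[W]=G_W\mathcal P_Y+\mathcal P_YG_W',\qquad G_W=(I-\tfrac12\mathcal P_Y)\,dB_P[W].$$
Differentiating the hypothesis once in each argument gives
$$-\langle Z,W\rangle=\langle dA_X[Z],dB_P[W]\rangle=2\langle dA_X[Z]\,\mathcal P_Y,\,G_W\rangle .$$
Define $\Lambda$ by $\langle\Lambda(N),W\rangle=-2\langle N,G_W\rangle$ for all $W\in T_P$. ∎

## 3 Lifts of Orbitopes with a Fixed Spectrum

The identity (3) involves $q$ different weight matrices $|X-\lambda_jI|$. Our construction realizes $\sqrt q$ orthogonal copies of each of them as compressions of one positive semidefinite matrix, whose order is only about $n\sqrt q$. Sections 3.1 and 3.2 carry this out one eigenvalue at a time. Section 3.3 gives the dimension count behind the lower bound.

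### 3.1 Packing Identity Matrices

We begin with a standard consequence of Behrend's sphere argument [2]. It produces graphs that decompose into large induced matchings, in the manner of Ruzsa and Szemerédi [16] and of Alon, Moitra and Sudakov [1].

**Lemma 4.** *For every integer $s\ge2$ there are an abelian group $G$ with $|G|\le s\,e^{O(\sqrt{\log s})}$, elements $g_1,\dots,g_s\in G$, and sets $H_1,\dots,H_s\subset G$ of size $s$, such that $(H_j+g_i)\cap(H_j+g_j)=\emptyset$ whenever $i\ne j$.*

*Proof.* Let $d=\lceil\sqrt{\log s}\rceil+2$, $h=\lceil(ds)^{1/(d-2)}\rceil$ and $G=\mathbb Z_{2h}^d$. Then $|G|\le4^d(ds)^{d/(d-2)}$, which gives the stated bound.

Inner products of points of the box $\{0,\dots,h-1\}^d$ take at most $dh^2$ values, and $h^d/(dh^2)\ge s$. So the box contains distinct points $g_1,\dots,g_s$ of equal Euclidean norm. For each $j$ it also contains a set $H_j$ of size $s$ on which $\langle\cdot,g_j\rangle$ is constant.

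Suppose $x+g_i=y+g_j$ in $G$ with $x,y\in H_j$. The same equation holds in $\mathbb Z^d$, so $\langle g_i-g_j,g_j\rangle=0$. As $\|g_i\|=\|g_j\|$, this forces $g_i=g_j$. ∎

A single application of Lemma 4 would give the next proposition with only about $\sqrt q$ matrices $T_i$. The additional observation is that translations commute. After a Fourier transform they are diagonal, so they can serve as edge weights on the matchings of a second construction.

**Proposition 5.** *For every $q\ge2$ there are integers $c\ge\sqrt q$ and $D\le\sqrt q\,e^{O(\sqrt{\log q})}$, matrices $U_j,V_j\in\mathbb R^{D\times c}$ with orthonormal columns, and matrices $T_j\in\mathbb R^{D\times D}$ with $\|T_j\|_2\le1$, such that*
$$U_j'T_iV_j=\delta_{ij}I_c\qquad(1\le i,j\le q).$$

*Proof.* It suffices to construct complex matrices, with conjugate transposes in place of transposes. Identifying $\mathbb C$ with $\mathbb R^2$ then doubles $c$ and $D$.

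Apply Lemma 4 with $s=\lceil\sqrt q\rceil$. On $\mathbb C^G$, let $\tau_a$ be the translation $e_x\mapsto e_{x+g_a}$. Let $v_a$ be the matrix with columns $e_x$, $x\in H_a$, and let $u_a=\tau_av_a$. By Lemma 4, $u_a^*\tau_{\bar a}v_a=\delta_{a\bar a}I_s$. The Fourier transform on $G$ diagonalizes all the $\tau_a$. We therefore obtain *diagonal* unitary matrices $\Delta_a$ of order $|G|$, and matrices $\hat u_a,\hat v_a$ with orthonormal columns, such that
$$\hat u_a^*\Delta_{\bar a}\hat v_a=\delta_{a\bar a}I_s.\tag{4}$$

Apply Lemma 4 again with $|G|$ in place of $s$. This gives a group $\tilde G$ of order $D\le s\,e^{O(\sqrt{\log s})}$ with elements $\tilde g_b$ and sets $\tilde H_b$. Define the $D\times|G|$ matrices $\tilde u_b,\tilde v_b$ from these as before, without a Fourier transform. For $1\le a,b\le s$, set
$$T_{ab}=\tilde u_b\Delta_a\tilde v_b^*,\qquad U_{ab}=\tilde u_b\hat u_a,\qquad V_{ab}=\tilde v_b\hat v_a .$$
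Since $\Delta_{\bar a}$ is diagonal, $T_{\bar a\bar b}$ maps each $e_x$ to a multiple of $e_{x+\tilde g_{\bar b}}$. Hence $\tilde u_b^*T_{\bar a\bar b}\tilde v_b$ vanishes if $\bar b\ne b$, and it equals $\Delta_{\bar a}$ if $\bar b=b$. By (4), $U_{ab}^*T_{\bar a\bar b}V_{ab}=\delta_{a\bar a}\delta_{b\bar b}I_s$. Finally, there are $s^2\ge q$ pairs $(a,b)$. ∎

### 3.2 Encoding the Distances between Eigenvalues

Lee, Wei and de Wolf [14] use families of contractions to factor the $q\times q$ nonequality matrix with size about $\sqrt q$. We need a stronger kind of factorization, for an arbitrary metric on $q$ points of a line.

**Proposition 6.** *Let $c$ be as in Proposition 5. There are an integer $D_1\le\sqrt q\,e^{O(\sqrt{\log q})}$, positive semidefinite matrices $S_1,\dots,S_q\in\mathbb S^{D_1}$, and matrices $J_1,\dots,J_q\in\mathbb R^{D_1\times c}$, such that*
$$J_j'S_iJ_j=|\lambda_i-\lambda_j|\,I_c\qquad(1\le i,j\le q).$$

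*Proof.* Let $\chi_i\in L^2[\lambda_q,\lambda_1]$ be the indicator of $[\lambda_q,\lambda_i]$, so that $\|\chi_i-\chi_j\|^2=|\lambda_i-\lambda_j|$. Bisect $[\lambda_q,\lambda_1]$ repeatedly at eigenvalues, each time dividing the gaps of an interval as evenly in number as possible. After $\ell=\lceil\log_2(q-1)\rceil$ rounds only single gaps remain.

Consider the associated orthonormal Haar basis of the functions that are constant on each gap. Level $0$ consists of a constant function. Level $k\ge1$ has one function for each interval bisected in round $k$. That function is supported on the interval, is constant on each of its two parts, and has integral zero.

Among the intervals of one level, $\chi_i$ is nonconstant on at most one. So $\chi_i$ has at most one nonzero coefficient at level $k$. Call it $\alpha_{ki}$, and let $\omega(k,i)\in\{1,\dots,q\}$ be its position within the level. If there is none, take $\alpha_{ki}=0$ and any position. Parseval's identity gives
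$$|\lambda_i-\lambda_j|=\sum_{k=0}^{\ell}\big(\alpha_{ki}^2+\alpha_{kj}^2-2\alpha_{ki}\alpha_{kj}\,\delta_{\omega(k,i),\omega(k,j)}\big).\tag{5}$$

With the matrices of Proposition 5, define
$$S_{ki}=\begin{pmatrix}\alpha_{ki}^2I_D&-\alpha_{ki}T_{\omega(k,i)}'\\-\alpha_{ki}T_{\omega(k,i)}&I_D\end{pmatrix},\qquad J_{kj}=\begin{pmatrix}V_{\omega(k,j)}\\ \alpha_{kj}U_{\omega(k,j)}\end{pmatrix}.$$
We have $S_{ki}\succeq0$ because $\|T_{\omega(k,i)}\|_2\le1$. The product $J_{kj}'S_{ki}J_{kj}$ is the $k$'th term of (5) times $I_c$. Let $S_i=\bigoplus_kS_{ki}$, and let $J_j$ be the vertical stack of the $J_{kj}$. Then $D_1=2(\ell+1)D$. ∎

### 3.3 A Bound on Mixed Derivatives

**Lemma 7.** *Let $N(u,v)\in\mathbb R^{m\times m}$ be a smooth function of two vector variables near $(u_0,v_0)$. Let $R^-(u)$ and $R^+(v)$ be subspaces of $\mathbb R^m$. Suppose $R^-(u)\cap R^+(v)$ has constant dimension, depends smoothly on $(u,v)$, and contains the rows of $N(u,v)$. Then the mixed derivatives $\partial_u\partial_vN(u_0,v_0)$, taken over all pairs of directions, span a space of dimension at most*
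$$m\big(\dim R^-(u_0)+\dim R^+(v_0)\big).$$

*Proof.* Choose a smooth basis $\rho_1,\dots,\rho_e$ of the intersection, and write $N=\sum_ix_i\rho_i'$ with smooth $x_i$. Since $\rho_i(u_0,v)\in R^-(u_0)$ for all $v$, we have $\partial_v\rho_i\in R^-(u_0)$ at the base point. Similarly $\partial_u\rho_i\in R^+(v_0)$. Now
$$\partial_u\partial_vN=\sum_i\Big((\partial_u\partial_vx_i)\rho_i'+(\partial_ux_i)(\partial_v\rho_i)'+(\partial_vx_i)(\partial_u\rho_i)'\Big)+\sum_ix_i(\partial_u\partial_v\rho_i)'.$$
The rows of the first sum lie in $R^-(u_0)+R^+(v_0)$, which has dimension $\dim R^-(u_0)+\dim R^+(v_0)-e$. The columns of the second sum lie in the span of the $e$ vectors $x_i(u_0,v_0)$. Neither space depends on the directions of differentiation, and the bound follows. ∎

### 3.4 Main Results

**Theorem 1.** *If $M\in\mathbb S^n$ has $q\ge2$ distinct eigenvalues, then $\mathrm{sxc}(\mathcal{SH}(M))\le n\sqrt q\,e^{O(\sqrt{\log q})}$.*

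*Proof.* Take $c,D_1,S_i,J_j$ from Proposition 6. For $X\in\mathcal X$, let $\Pi_i(X)$ be the projection onto the eigenspace of $\lambda_i$, and put
$$\mathbf S(X)=\sum_{i=1}^qS_i\otimes\Pi_i(X)\succeq0,\qquad \mathbf J_j=J_j\otimes I_n.$$
By Proposition 6,
$$\mathbf J_j'\,\mathbf S(X)\,\mathbf J_j=I_c\otimes|X-\lambda_jI|.\tag{6}$$

Next we use the reshaping device behind the known square-root size lifts of Euclidean balls (see [15] on that problem). Let $b=\lceil n/c\rceil$. Given $Z\in\mathbb R^{n\times n}$, pad it with zero columns, cut it into $c$ blocks of $b$ columns, and stack the blocks vertically to form $\phi(Z)\in\mathbb R^{cn\times b}$. The map $\phi$ is linear, and for all $S\in\mathbb S^n$,
$$\mathrm{trace}\big(\phi(Z)'(I_c\otimes S)\phi(Z)\big)=\mathrm{trace}(Z'SZ).\tag{7}$$

With $e_j$ the $j$'th standard basis vector of $\mathbb R^q$, define
$$E(X)=\big(\,I_{D_1n}\ \ \ \mathbf J_1\phi(Q_1(X))\ \cdots\ \mathbf J_q\phi(Q_q(X))\,\big),\qquad F_{j,P}=\begin{pmatrix}-\mathbf J_j\phi(P)\\ e_j\otimes I_b\end{pmatrix}.$$
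Then $E(X)F_{j,P}=\mathbf J_j\phi(Q_j(X)-P)$. By (6), (7) and (3),
$$\big\langle E(X)'\,\mathbf S(X)E(X),\ F_{j,P}F_{j,P}'\big\rangle=f_{j,P}(X).$$
Both factors are positive semidefinite, and their order is $D_1n+qb\le D_1n+2n\sqrt q$. The result follows from Lemmas 1 and 2. ∎

**Theorem 2.** *If $\mathcal{SH}(M)$ has a semidefinite lift with blocks of orders $m_1,\dots,m_t$, then*
$$\sum_{l=1}^tm_l^2\ \ge\ \frac12\sum_{j=1}^{q-1}r_j(n-r_j).$$

*Proof.* Suppose first that there is a single block, of order $m$. By Lemma 1 there are semialgebraic maps $A$ on $\mathcal X$ and $B_j$ on $\mathrm{Gr}_{r_j}$, for $1\le j<q$, with positive semidefinite values and
$$\langle A(X),B_j(P)\rangle=f_{j,P}(X)=\sum_{i\le j}n_i\lambda_i-\langle X,P\rangle .$$
The right-hand side vanishes at $P=Q_j(X)$. Hence $A(X)$ annihilates each of the subspaces $Y_j(X)=\mathrm{col}\big(B_j(Q_j(X))\big)$. Put
$$K_j^-=\sum_{i<j}Y_i,\qquad K_j^+=\sum_{i>j}Y_i,$$
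and let $R_j^\pm$ be the orthogonal complement of $Y_j\cap K_j^\pm$ inside $Y_j$. Then $\dim R_j^\pm=\dim(K_j^\pm+Y_j)-\dim K_j^\pm$. Summing over $j$, both sums telescope:
$$\sum_j\dim R_j^-\le m,\qquad\sum_j\dim R_j^+\le m.\tag{8}$$

Choose $X_0\in\mathcal X$ generic for $A$ and for all the subspaces $R_j^-\cap R_j^+$, and such that each $Q_j(X_0)$ is generic for $B_j$. This is possible because the maps $Q_j$ are continuous and open. We claim that at $X_0$,
$$r_j(n-r_j)\le m\big(\dim R_j^-+\dim R_j^+\big)\qquad(1\le j<q).\tag{9}$$

Fix $j$, and let $P=Q_j(X_0)$ and $Y=Y_j(X_0)$. Let $u_0$ and $v_0$ be unit eigenvectors of $X_0$ for $\lambda_j$ and $\lambda_{j+1}$. For $u\in\mathrm{col}(P)$ near $u_0$, choose smoothly an orthogonal matrix $O_u$ that fixes $\ker P$ pointwise and maps $u_0$ to $u/\|u\|$, with $O_{u_0}=I$. For $v\in\ker P$ near $v_0$, choose $\tilde O_v$ in the same way, fixing $\mathrm{col}(P)$ pointwise. Set
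$$X(u,v)=O_u\tilde O_v\,X_0\,\tilde O_v'O_u'.$$
On this family $Q_j=P$ is constant. The projection $Q_i$ depends only on $u$ if $i<j$, and only on $v$ if $i>j$. Consequently $R_j^-$ depends only on $u$, and $R_j^+$ depends only on $v$.

The vectors $u$ and $v$ are eigenvectors of $X(u,v)$ for $\lambda_j$ and $\lambda_{j+1}$. Conjugating $X(u,v)$ by the rotations of the plane $\mathrm{span}\{u,v\}$ gives a curve in $\mathcal X$ whose velocity is a nonzero multiple of $uv'+vu'$. Every $Q_i$ with $i\ne j$ is constant along this curve, so $A$ annihilates the fixed subspaces $K_j^-$ and $K_j^+$ along it. Therefore the matrix
$$N(u,v)=dA_{X(u,v)}[uv'+vu']\;\mathcal P_Y$$
annihilates $Y\cap K_j^-$ and $Y\cap K_j^+$, as well as $Y^\perp$. In other words, its rows lie in $R_j^-(u)\cap R_j^+(v)$. By Lemma 7, the span of its mixed derivatives at $(u_0,v_0)$ has dimension at most the right-hand side of (9).

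On the other hand, Lemma 3 gives a fixed linear map $\Lambda$ with $\Lambda(N(u,v))=uv'+vu'$. The mixed derivatives of $uv'+vu'$ span $T_P$, which has dimension $r_j(n-r_j)$. This proves (9). Summing (9) over $j$ and using (8) proves the theorem for one block.

With several blocks, $A$, $B_j$ and $N$ are block diagonal, and each subspace above is the direct sum of its parts in the blocks. Let $R_{j,l}^\pm$ be the part of $R_j^\pm$ in block $l$. Applying Lemma 7 to each block replaces the right-hand side of (9) by $\sum_lm_l(\dim R_{j,l}^-+\dim R_{j,l}^+)$. As in (8), we have $\sum_j\dim R_{j,l}^\pm\le m_l$, and summing over $j$ completes the proof. ∎

### 3.5 Specializations of Theorems 1 and 2

**Corollary 8.** *If $M\in\mathbb S^n$ has $n\ge2$ distinct eigenvalues, then*
$$\sqrt{(n^3-n)/12}\ \le\ \mathrm{sxc}(\mathcal{SH}(M))\ \le\ n^{3/2}e^{O(\sqrt{\log n})}.$$

*Proof.* Here $q=n$ and $r_j=j$, and $\sum_{j=1}^{n-1}j(n-j)=(n^3-n)/6$. ∎

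**Corollary 9.** *Suppose $M$ has $q\ge2$ distinct eigenvalues, each of multiplicity at least $\lfloor n/q\rfloor$. Then every lift of $\mathcal{SH}(M)$ satisfies $\sum_lm_l^2\ge n^2q/64$. In particular,*
$$n\sqrt q/8\ \le\ \mathrm{sxc}(\mathcal{SH}(M))\ \le\ n\sqrt q\,e^{O(\sqrt{\log q})},$$
*and a lift whose blocks have order at most $n$ has at least $q/64$ blocks.*

*Proof.* Since $\lfloor n/q\rfloor\ge n/(2q)$, we have
$$\sum_jr_j(n-r_j)\ge\frac{n^2}{4q^2}\cdot\frac{q^3-q}{6}\ge\frac{n^2q}{32}.$$
Now apply Theorems 1 and 2. ∎

## 4 Lifts with a Variable Spectrum

The matrices $J_j$ of Proposition 6 depend on the eigenvalues of $M$, so the construction above does not describe $\mathcal M_n$. In this section we show that no comparable saving is possible for that cone.

### 4.1 Bilinear Families of Matrices

For a four-linear form $\tau(x_1,x_2,x_3,x_4)$ on finite-dimensional spaces, let $\mathrm{rank}_{12|34}(\tau)$ be the dimension of the span of the bilinear forms $\tau(x_1,x_2,\cdot,\cdot)$. This is the rank of the corresponding flattening of $\tau$, so it is symmetric in the two pairs. The ranks for the other two pairings are defined in the same way. The following inequality was conjectured by Cadney, Huber, Linden and Winter [5] and proved by Song, Chen, Sun and Hu.

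**Lemma 10** [20]. *Every real or complex four-linear form $\tau$ satisfies*
$$\mathrm{rank}_{12|34}(\tau)\le\mathrm{rank}_{13|24}(\tau)\cdot\mathrm{rank}_{14|23}(\tau).$$

Call a set of $m\times m$ matrices *$\nu$-narrow* if its common kernel and its common left kernel both have codimension at most $\nu$.

**Proposition 11.** *Let $N(u,v)\in\mathbb R^{m\times m}$ be bilinear. Suppose the set $N(u,\cdot)$ is $\nu$-narrow for all $u$ in a nonempty open set, and the set $N(\cdot,v)$ is $\nu$-narrow for all $v$ in a nonempty open set. Then the matrices $N(u,v)$ span a space of dimension at most $6\nu^2$.*

*Proof.* Let $\Phi_u$ be the linear map that sends $y\in\mathbb R^m$ to the bilinear form $(x,v)\mapsto x'N(u,v)y$. It depends linearly on $u$. Its rank is at most $\nu$ on an open set, and hence for all $u$. Choose $u_1$ for which the rank is largest. Then
$$\Phi_u(\ker\Phi_{u_1})\subset\mathrm{im}\,\Phi_{u_1}\quad\text{for all }u,\tag{10}$$
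since otherwise $\Phi_{u_1+\epsilon u}$ would have larger rank for small $\epsilon\ne0$. Define $\Psi_v$ and $v_1$ in the same way with the roles of $u$ and $v$ exchanged. The subspace $\mathcal Y=\ker\Phi_{u_1}\cap\ker\Psi_{v_1}$ has codimension at most $2\nu$.

Consider the form $\tau(x,y,u,v)=x'N(u,v)y$ with $y$ restricted to $\mathcal Y$. By (10), $\mathrm{rank}_{14|23}(\tau)\le\nu$. The corresponding inclusion for $\Psi$ gives $\mathrm{rank}_{13|24}(\tau)\le\nu$. By Lemma 10, the restrictions of the bilinear forms $N(u,v)$ to $\mathbb R^m\times\mathcal Y$ span a space of dimension at most $\nu^2$.

Applying the same argument to the transposes gives a subspace $\tilde{\mathcal Y}$ of codimension at most $2\nu$ such that the restrictions to $\tilde{\mathcal Y}\times\mathbb R^m$ span a space of dimension at most $\nu^2$. The forms for which both restrictions vanish are forms on $(\mathbb R^m/\tilde{\mathcal Y})\times(\mathbb R^m/\mathcal Y)$, and these make up a space of dimension at most $4\nu^2$. Adding the three bounds gives $6\nu^2$. ∎

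### 4.2 Optimality of the Ben-Tal–Nemirovski Description

**Theorem 3.** *For every $n\ge2$, we have $(n^2-1)/40\le\mathrm{sxc}(\mathcal M_n)\le2n^2-2$.*

*Proof.* For the upper bound, represent each of the $n-1$ majorization inequalities with size $2n+1$ as in [3], and add the $n-1$ ordering constraints on $\mu$.

Now suppose $\mathcal M_n$ has a lift of size $m$. The cone contains every orthogonal projection $Q$ paired with its own spectrum. For $P\in\mathrm{Gr}_r$, the function $\mu_1+\dots+\mu_r-\langle X,P\rangle$ has minimum zero on the cone. Lemma 1 gives semialgebraic maps $A$ and $B$ on the set of all orthogonal projections, with positive semidefinite values in $\mathbb S^m$, such that
$$\langle A(Q),B(P)\rangle=\min\{\mathrm{rank}\,Q,\mathrm{rank}\,P\}-\langle Q,P\rangle .$$
In particular, $A(Q)B(P)=0$ whenever $Q\preceq P$ or $Q\succeq P$. Define the semialgebraic families of subspaces
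$$W^\downarrow(P)=\sum_{Q\preceq P}\mathrm{col}(A(Q)),\qquad W^\uparrow(P)=\sum_{Q\succeq P}\mathrm{col}(A(Q)).$$
The first increases with $P$ and the second decreases. Both contain $\mathrm{col}(A(P))$, and both are annihilated by $B(P)$.

Choose a flag $P_0\preceq\dots\preceq P_n$ in which each $P_r\in\mathrm{Gr}_r$ is generic for $A$, $B$, $W^\downarrow$ and $W^\uparrow$. Let $d_r^\downarrow$ and $d_r^\uparrow$ be the dimensions of $W^\downarrow(P_r)$ and $W^\uparrow(P_r)$, and for $1\le r<n$ put
$$\nu_r=(d_{r+1}^\downarrow-d_{r-1}^\downarrow)+(d_{r-1}^\uparrow-d_{r+1}^\uparrow).$$
By telescoping, $\sum_r\nu_r\le4m$.

Fix $r$ and write $P=P_r$. For $u\in\mathrm{col}(P)$ and $v\in\ker P$, set
$$N(u,v)=dA_P[uv'+vu']\,B(P)=-A(P)\,dB_P[uv'+vu'].$$
The two expressions agree because $A(\tilde P)B(\tilde P)=0$ for all $\tilde P$. By Lemma 3, the map $Z\mapsto dA_P[Z]B(P)$ is injective on $T_P$. Hence the matrices $N(u,v)$ span a space of dimension $r(n-r)$.

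We now verify the hypotheses of Proposition 11. By homogeneity we may take $u$ and $v$ to be unit vectors. Put $P^-=P-uu'$ and $P^+=P+vv'$. Rotating $u$ towards $v$ gives a curve $P(\theta)$ through $P$ with velocity $uv'+vu'$, and $P^-\preceq P(\theta)\preceq P^+$. Along this curve the columns of $A$ lie in $W^\uparrow(P^-)\cap W^\downarrow(P^+)$, and $B$ annihilates $W^\downarrow(P^-)+W^\uparrow(P^+)$. Differentiating, and using the symmetry of $A$ and $B$, we obtain
$$\begin{aligned}N(u,v)z&=0&&\text{if }\ B(P)z\perp W^\uparrow(P^-)&&\text{or}\quad B(P)z\perp W^\downarrow(P^+),\\ z'N(u,v)&=0&&\text{if }\ A(P)z\in W^\downarrow(P^-)&&\text{or}\quad A(P)z\in W^\uparrow(P^+).\end{aligned}$$
Each of these four conditions on $z$ holds automatically if $P^\pm$ is replaced by $P$. So each defines a subspace whose codimension is at most the change in dimension of the relevant space $W$ between $P$ and $P^\pm$.

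The conditions involving $P^-$ depend only on $u$. For $u$ in an open set, $P^-$ is close to $P_{r-1}$, and by genericity their codimensions are then at most $\nu_r$. Likewise, the conditions involving $P^+$ depend only on $v$, and they have codimension at most $\nu_r$ when $P^+$ is close to $P_{r+1}$.

Proposition 11 now gives $r(n-r)\le6\nu_r^2$. Therefore
$$4m\ \ge\ \sum_{r=1}^{n-1}\nu_r\ \ge\ \frac1{\sqrt6}\sum_{r=1}^{n-1}\min\{r,n-r\}\ \ge\ \frac{n^2-1}{4\sqrt6}.$$
Since $16\sqrt6<40$, the theorem follows. ∎

## 5 Discussion

We have determined the semidefinite extension complexity of Schur-Horn orbitopes with balanced multiplicities up to a factor $q^{o(1)}$, and that of the majorization cone up to a constant. The gain in Theorem 1 is asymptotic in $q$, and we do not claim that it speeds up numerical solvers. Indeed, Corollary 9 supports the use of (1) when cost is measured by the number of matrix entries. Three questions remain open.

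**Spectra padded with zeros.** To find a $k$-node graph inside an $n$-node graph, the relaxation of [6] uses a matrix $M$ with at least $n-k$ zero eigenvalues. Theorem 1 applies to these spectra, but the lower bound of Theorem 2 is then at most $\sqrt{nkq}$. When $k\ll n$ our bounds do not match. In particular, we do not know whether the size can be $O(n)$, with a constant independent of $q$, when $k$ is fixed and $n\to\infty$.

**The subpolynomial factor.** The factor $e^{O(\sqrt{\log q})}$ comes from Lemma 4, and the Haar expansion contributes a further $\log q$. Better parameters in Proposition 5 would improve Theorem 1 directly. We do not know whether $O(n\sqrt q)$ is attainable.

**Approximate lifts.** Both lower bounds differentiate an exact identity, so they do not apply to approximations. It would be useful to know how small a lift can be if it need only approximate $\mathcal{SH}(M)$ to a given accuracy.
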